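# Sharp Accuracy Laws for Estimation with Quantized Data on Both Sides of the Inestimable Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Blum, Kaplan and Lu showed that quantized data cannot identify a parameter whose dimension $D$ exceeds a count of quantization levels, the inestimable dimension for quantized data (IDQD). This paper determines how that count governs the attainable accuracy. The network has a fixed number of sensor types. The $n$ sensors of a type use the same dithered quantizers and observe an analytic function of the parameter in Gaussian noise of level $\sigma\le1$. The types identify the parameter jointly, but need not do so separately. The decisive quantity is the smallest ratio $s$ of IDQD to unresolved dimension over all cuts of the network.

For a parameter uniform on a cube and a fixed confidence level, the optimal error has order $\sigma/\sqrt n+n^{-s/2}$ if $s\ge1$. If $s<1$ and $\sigma\le1/\sqrt{\log n}$, it has order $\sigma/\sqrt{\log n}+n^{-s/2}$, except in a transition window where a logarithmic gap remains.

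With one quantizer per sensor, the first law also holds in the worst case when every sensor observes the parameter directly. In linear networks, one extra level per quantizer attains the same rate in the worst case, and this can fail without extra levels. The first law further extends to regular non-Gaussian models with one quantizer and sufficiently many samples per sensor.

**Index Terms.** Distributed estimation, inestimable dimension for quantized data, identical quantizers, optimal rates, bandwidth expansion.

## I. Introduction

Large sensor networks are often assembled from many copies of a few devices. Each device reports a few bits, and the fusion center (FC) needs only the histogram of the reports from each kind of device. This makes type-based multiple access possible [2]. It also confines all information about the parameter to a short list of cell probabilities, however many sensors are deployed.

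Zhang, Blum, Kaplan and Lu [1] counted the free entries of that list and called the count $\lambda$ the IDQD. They proved that if the parameter dimension $D$ exceeds $\lambda$, then the Fisher information matrix (FIM) is singular and identifiability fails. Three quantitative questions remain. How accurate can estimation be when $D\le\lambda$? What survives when $D>\lambda$? How large may $D$ be if quantization is to cost only a constant factor?

We use two criteria. Fix $\alpha\in(0,1/2)$ and let $\theta\in\Theta=[0,1]^D$. A *design* consists of the quantizers and an estimator $\hat\theta$.

**Definition 1 (Average Accuracy).** The average accuracy $\bar\varepsilon$ is the infimum of all $\epsilon$ for which some design has $\int_\Theta\Pr_\theta(\|\hat\theta-\theta\|>\epsilon)\,d\theta\le\alpha$.

**Definition 2 (Worst-Case Accuracy).** The worst-case accuracy $\varepsilon^*\ge\bar\varepsilon$ is defined in the same way, with a supremum over $\theta$ in place of the integral.

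### A. Summary of Results

Items 1–4 concern the Gaussian network of Section II, under the identifiability and rank assumption stated there.

1) A cut-set refinement $s\le\lambda/D$ of the IDQD is introduced. If $s\ge1$, then $\bar\varepsilon\asymp\sigma/\sqrt n+n^{-s/2}$, uniformly in $n$ and $\sigma$. This covers nonlinear sensors, sensors that see only part of the parameter, and separately quantized subvectors.

2) At signal-to-noise ratio $\sigma^{-2}=n^a$, quantization costs only a constant factor in $\bar\varepsilon$ if and only if $s\ge1+a$. If every quantizer observes $\theta$ directly, the maximum dimension for such accuracy is therefore $\lfloor\lambda/(1+a)\rfloor$.

3) Suppose that $s<1$, the sensing functions are analytic, and $\sigma\le1/\sqrt{\log n}$. Outside a transition window, $\bar\varepsilon\asymp\sigma/\sqrt{\log n}+n^{-s/2}$. Thus estimation beyond the IDQD is possible on average, but the gain from averaging falls from $n$ to $\log n$.

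4) For $s\ge1$ and one quantizer per sensor, explicit quantizers attain the rate of item 1 in the worst case under direct observation. In any linear network, one extra level per quantizer suffices. Without extra levels, the worst case can be worse by a power of $n$.

5) Item 1 and the direct-observation result extend to regular statistical models with one quantizer and $K\ge K_0$ samples per sensor.

### B. Related Work

The closest quantitative result is that of Chen and Varshney [3] for $D=\lambda=1$. With identical one-bit quantizers, they found a minimax Cramér–Rao limit of order $1/n$ that persists without noise. Optimal designs in that setting are studied in [4]. General Fisher information bounds under bit constraints appear in [5]. Cai and Wei [6] obtained sharp rates for a Gaussian mean at all noise levels, and [7] treats nonadaptive one-bit mean estimation. The protocols in [6], [7] may give every sensor its own quantizer, so their IDQD is unrestricted. Here it is fixed.

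The exponent $\lambda/D$ is the counterpart of the bandwidth expansion ratio in analog coding [8]–[10]. Curves wound on tori [9] and nested periodic population codes [11] are precursors of the construction in Section IV. In the present problem the encoders see only noisy, partial observations of the source.

Several other ideas are borrowed. The cut-set form of $s$ recalls the Slepian–Wolf bounds [12] and the strength of a network [13]. Combining covering numbers with small-ball estimates is the method of embedding theory [14], [15], which we apply to random Fourier features [16]. Labeling a shifted grid with guard bands appears in [17, Remark 5], for noiseless measurements. The Poisson product in Appendix F is a known Monte Carlo device [18]. To our knowledge, the accuracy laws for vector parameters and heterogeneous networks are new.

### C. Notation and Organization

Norms are Euclidean. The constants $c,C>0$ may change from line to line. They may depend on the fixed system and on $\alpha$, but not on $n$, $\sigma$ or $K$. We write $x\asymp y$ when $cy\le x\le Cy$. In the proofs, $\eta>0$ is a small number fixed first, and later constants may depend on it.

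Section II describes the system. Sections III and IV treat average and worst-case accuracy. Section V considers general models, and Section VI concludes. The proofs are in the appendices.

## II. System Model and Bottleneck IDQD Ratio

There are $J$ sensor types and $n\ge3$ sensors of each type. A sensor of type $j$ observes the subvectors

$$\mathbf x_{jl}=g_{jl}(\theta)+\sigma\mathbf w_{jl},\qquad l=1,\dots,L_j,\tag{1}$$

where $0<\sigma\le1$. The stacked noise vector is centered Gaussian with a fixed positive definite covariance. Each subvector is quantized separately to $u_{jl}\in\{1,\dots,R_{jl}\}$, with $R_{jl}\ge2$.

Each sensor has a private random dither, which all of its quantizers may use and the FC does not see. Sensors are independent, and sensors of one type use the same quantizers and dither law. A design may depend on $n$ and $\sigma$. Appending the dither to each subvector makes this an instance of the system in [1, Sec. V-A].

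A *view* is a pair $p=(j,A)$ with $\emptyset\ne A\subseteq\{1,\dots,L_j\}$. Let $\mathbf x_p$ and $g_p$ stack $\mathbf x_{jl}$ and $g_{jl}$ over $l\in A$, and put

$$\lambda_p=\prod_{l\in A}(R_{jl}-1),\qquad \lambda=\sum_p\lambda_p=\sum_{j=1}^J\Big(\prod_{l=1}^{L_j}R_{jl}-1\Big).\tag{2}$$

The total $\lambda$ is the refined IDQD of [1, Theorem 3]. If every $L_j=1$, the views are simply the types.

To interpret $\lambda_p$, choose on each $R$-letter alphabet real functions $e_0=1,e_1,\dots,e_{R-1}$ that are orthonormal under the uniform distribution. The output distribution of type $j$ is an affine function of the coefficients

$$Q_{j,\mathbf k}=\mathbb E_\theta\prod_l e_{k_l}(u_{jl}),\qquad \mathbf k\ne\mathbf 0.\tag{3}$$

Let $Q_p\in\mathbb R^{\lambda_p}$ collect the coefficients whose index $\mathbf k$ has support $A$. Then *$Q_p$ depends on $\theta$ only through $g_p(\theta)$*.

**Assumption 1.** The map $g=(g_{jl})$ is $C^1$ near $\Theta$ and injective on $\Theta$. For every set $S$ of views, the Jacobian of $(g_p)_{p\in S}$ has the same rank $r(S)$ at almost every $\theta\in\Theta$.

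Every injective real-analytic $g$ qualifies. The interior points at which all these ranks are attained form an open set $\Theta^\circ$ of full volume. By injectivity and the constant rank theorem, the set of all views has rank $D$.

**Definition 3 (Bottleneck IDQD Ratio).**

$$s=\min_{S:\ r(S)<D}\ \frac{\sum_{p\notin S}\lambda_p}{D-r(S)}.\tag{4}$$

If the views in $S$ were known exactly, $D-r(S)$ dimensions would remain unresolved. The numerator is the IDQD available for them. The choice $S=\emptyset$ gives $s\le\lambda/D$.

## III. IDQD and Average Accuracy

### A. A Limitation for Arbitrary Noise

**Theorem 1.** Under Assumption 1, $\bar\varepsilon\ge c\,n^{-s/2}$. The same bound holds, with the same $c$, for any observation laws under which the law of each $\mathbf x_p$ depends on $\theta$ only through $g_p(\theta)$.

*Proof:* See Appendix A.

The bound applies even to noiseless sensors. We next show that it can be attained.

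### B. Accuracy When $s\ge1$

The first lemma describes what the quantizers can convey. For $p=(j,A)$, a *wave* is a function $\cos\big(\sum_{l\in A}\phi_l(\mathbf x_{jl})\big)$ with measurable $\phi_l$.

**Lemma 1.** For every view, let each coordinate of $F_p(\mathbf x_p)\in\mathbb R^{\lambda_p}$ be a sum or integral of waves whose coefficients have total absolute mass at most $B$. There are quantizers with which the FC estimates $(\mathbb E_\theta F_p(\mathbf x_p))_p$ to within $CBn^{-1/2}$, with probability at least $1-\alpha/2$, for every $\theta$.

The second lemma counts competing parameter values.

**Lemma 2.** Let Assumption 1 hold and let $\Theta_0\subset\Theta^\circ$ be compact.

(i) On $\Theta_0$, $\|g(\theta)-g(\theta')\|\ge c\|\theta-\theta'\|$.

(ii) Let $\theta\in\Theta_0$ and $\rho_p\ge\epsilon>0$. Every $\epsilon$-separated subset of
$$\{\theta'\in\Theta_0:\ \|g_p(\theta')-g_p(\theta)\|\le\rho_p\text{ for all }p\}$$
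has at most $C\prod_p(\rho_p/\epsilon)^{\lambda_p/s}$ points.

A *code of bandwidth $W\ge1$* is a family of $\mathbb R^{\lambda_p}$-valued maps $F_p$. Each coordinate is a sum of at most $C$ terms $a\cos(\omega^T\mathbf y+\varphi)$, with $|a|\le C$ and $\|\omega\|\le CW$. Write $F(\theta)=(F_p(g_p(\theta)))_p$. The code *separates* $G\subseteq\Theta$ if

$$\|F(\theta)-F(\theta')\|\ge c\min\{W\|\theta-\theta'\|,\ \Delta\}\quad\text{for all }\theta,\theta'\in G,\tag{5}$$

where $\Delta=W^{-1/(s-1)}$. For $s=1$, only $W=\Delta=1$ is considered.

**Lemma 3.** Let $s\ge1$. Suppose that for each such $W$ some code separates a set $G_W$, with constants independent of $W$. Then for every $n$ and $\sigma$ there are a $W$ and a design whose error at each $\theta\in G_W$ is at most $C(\sigma n^{-1/2}+n^{-s/2})$, with probability at least $1-\alpha/2$.

*Proofs:* See Appendix B.

**Theorem 2.** Under model (1) and Assumption 1, if $s\ge1$, then for all $n\ge3$ and $0<\sigma\le1$,

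$$\bar\varepsilon\asymp\frac{\sigma}{\sqrt n}+n^{-s/2}.\tag{6}$$

*Proof:* See Appendix C.

The first term is the order of the average accuracy without quantization, as Appendix C also shows. Theorems 1 and 2 therefore give an exact criterion.

**Corollary 1.** Under model (1) and Assumption 1, let $\sigma^2=n^{-a}$ with $a\ge0$ fixed. As $n\to\infty$, $\bar\varepsilon$ has the unquantized order if and only if $s\ge1+a$.

*Example 1:* Three noncollinear stations outside $[0,1]^2$ measure their distance to $\theta$, each with $n$ sensors. With one-bit quantizers, $s=3/2$ and $\bar\varepsilon\asymp\sigma n^{-1/2}+n^{-3/4}$. With 16, 2 and 2 levels, $\lambda/D=17/2$ but $s=2$. The two coarse stations alone must locate $\theta$ along a circle about the fine one.

*Example 2:* A single type quantizes each of the $D$ coordinates of $\theta+\sigma\mathbf w$ to one bit. Then
$$s=\min_{0\le i<D}\frac{2^D-2^i}{D-i}=\frac{2^D-1}{D}.$$
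If the coordinates have independent noises and must use independent dithers, they act as $D$ separate types and $s=1$. The product in (2) thus produces an exponential gain in the accuracy exponent.

### C. Accuracy When $s<1$

This case includes every system with $D>\lambda$.

**Theorem 3.** Under model (1), let $g$ be real-analytic near $\Theta$ and injective on $\Theta$, and let $s<1$. Then $\varepsilon^*\asymp1$. Suppose further that $\sigma\le(\log n)^{-1/2}$, and put

$$\varepsilon_0=\frac{\sigma}{\sqrt{\log n}}+n^{-s/2}.\tag{7}$$

Then $c\,\varepsilon_0\le\bar\varepsilon\le C\varepsilon_0\log n$. Moreover, $\bar\varepsilon\asymp\varepsilon_0$ whenever
$$\sigma\le n^{-s/2}(\log n)^{-1/2}\qquad\text{or}\qquad\sigma\ge n^{-s/2+\nu}.$$
Here $\nu>0$ is any fixed number, on which the constants may depend.

*Proof:* See Appendix D.

The obstruction of [1] therefore remains decisive in the worst case. On average, and in the second range of $\sigma$, the $n$ quantized sensors of each type are worth on the order of $\log n$ unquantized ones.

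## IV. IDQD and Worst-Case Accuracy

The codes behind Theorem 2 may fail on a small set of parameters. This section asks when that set can be eliminated.

### A. Direct Observation

**Theorem 4.** In model (1), let $L_j=1$ and $g_{j1}(\theta)=\theta$ for every type. Then

$$\varepsilon^*\asymp\begin{cases}\sigma n^{-1/2}+n^{-\lambda/(2D)},&D\le\lambda,\\ 1,&D>\lambda.\end{cases}\tag{8}$$

*Proof:* See Appendix E.

At $D=\lambda$, reducing the sensor noise does not improve the order of the error. Each further level raises the exponent of the second term by $1/(2D)$. The construction winds $\Theta$ into nonintersecting layers of a thickened torus.

### B. Linear Networks

**Theorem 5.** In model (1), let every $L_j=1$ and let $g$ be linear and injective.

(i) Suppose $s\ge1$. If each quantizer is given one extra level, then $\varepsilon^*\le C(\sigma n^{-1/2}+n^{-s/2})$, where $s$ is computed from the original levels.

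(ii) Suppose that $g_{j1}(\theta)=\mathbf a_j^T\theta$, any $D$ of the $\mathbf a_j$ are independent, every $R_{j1}=2$, and $D\le J\le2D-1$. Then $s=J/D$, but $\varepsilon^*\asymp n^{-1/2}$ for all $0<\sigma\le1$.

*Proof:* See Appendix E.

For example, one-bit sensors of $\theta_1$, $\theta_2$ and $\theta_1+\theta_2$ with $\sigma\le n^{-1/4}$ have $\bar\varepsilon\asymp n^{-3/4}$ and $\varepsilon^*\asymp n^{-1/2}$.

## V. IDQD with General Statistical Models

We now replace (1) by the following assumption.

**Assumption 2.** Every $L_j=1$. A sensor of type $j$ observes $K$ independent samples from $P_j^{\mathbf y}$, where $\mathbf y=g_{j1}(\theta)$. The family $\{P_j^{\mathbf y}\}$ is defined and identifiable on an open cube containing $g_{j1}(\Theta)$. Its root density is continuously differentiable in $L^2$, and its FIM is nonsingular throughout that cube.

**Theorem 6.** Under Assumptions 1 and 2, let $s\ge1$. There is a $K_0$ such that, for all $K\ge K_0$ and $n\ge3$,
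$$\bar\varepsilon\asymp(nK)^{-1/2}+n^{-s/2}.$$
If all types have the same family and $g_{j1}(\theta)=\theta$, then $s=\lambda/D$ and $\varepsilon^*$ has the same order.

*Proof:* See Appendix F.

## VI. Conclusion

For a fixed number of sensor types, the IDQD determines accuracy through the ratio $s$. This ratio is the exponent of the quantization term, and its position relative to 1 decides whether noise is averaged over $n$ sensors or effectively over $\log n$.

Three matters are left open. The logarithmic gap in the transition window of Theorem 3 is not closed. The worst-case exponent of a general heterogeneous network is not determined, and Theorem 5 shows that it can differ from $s$. Finally, the dependence of the constants on the system, including $D$, is not tracked.

## Appendix A: Proof of Theorem 1

Let $S$ attain (4). Put $k=\sum_{p\notin S}\lambda_p$ and $m=D-r(S)$, so that $s=k/m$. Fix a design and let $\zeta(\theta)=\Pr_\theta(\|\hat\theta-\theta\|\le\epsilon)$.

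By the constant rank theorem, each point of $\Theta^\circ$ has a chart $\theta=\chi(\mathbf y,\mathbf z)$, with $\mathbf z\in\mathbb R^m$, in which the $g_p$ for $p\in S$ do not depend on $\mathbf z$. The chart is analytic if $g$ is.

Cover all but volume $\eta$ of $\Theta$ by finitely many nonoverlapping images of closed boxes $Y\times Z$, with $Z$ a cube. Take them so small that each chart is bi-Lipschitz and its Jacobian varies by a factor of at most $1+\eta$. Then

$$\int_\Theta\zeta\le\eta+(1+\eta)\sup_{\chi,\mathbf y}\ \operatorname*{avg}_{\mathbf z\in Z}\zeta(\chi(\mathbf y,\mathbf z)).\tag{9}$$

For fixed $\mathbf y$, only the $k$ coordinates of $(Q_p)_{p\notin S}$ vary. The output probabilities $q_j(\mathbf u)$ therefore range over an affine space of dimension at most $k$.

Group the points $\mathbf z$ by the integers $\lfloor\sqrt{nq_j(\mathbf u)}/\gamma\rfloor$, where $\gamma>0$ is small. The groups are cut out by $O(\sqrt n/\gamma)$ hyperplanes of that space, so there are at most $C(\sqrt n/\gamma)^k$ of them. Within a group, the laws of the entire data have Hellinger distance, and hence total variation distance, at most $C\gamma$.

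Replace each law by one representative of its group. Any fixed estimate is within $\epsilon$ of $\chi(\mathbf y,\mathbf z)$ for a fraction at most $C\epsilon^m$ of $Z$. Hence the average in (9) is at most
$$C\gamma+C(\sqrt n/\gamma)^k\epsilon^m.$$
Choose $\gamma$ small, and then $\epsilon=cn^{-k/(2m)}$ with $c$ small. This gives $\int\zeta<1-\alpha$. ∎

## Appendix B: Proofs of Lemmas 1–3

*Lemma 1.* Fix $p=(j,A)$, an index $\mathbf k$ with support $A$, and one wave. Let the dither contain phases $(\varphi_l)_{l\in A}$ that are uniform modulo $2\pi$ subject to summing to zero. For $l\in A$, quantizer $l$ outputs $u$ with probability
$$\frac1{R_{jl}}\Big[1+R_{jl}^{-1/2}e_{k_l}(u)\cos\big(\phi_l(\mathbf x_{jl})+\varphi_l\big)\Big].$$
This is a probability distribution because $e_{k_l}$ has mean zero and $|e_{k_l}|\le\sqrt{R_{jl}}$. The other quantizers output uniform symbols. All outputs are independent given the observation and the phases.

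By orthogonality, $Q_{j,\mathbf k'}$ vanishes unless every $k'_l\in\{0,k_l\}$. It also vanishes if the support of $\mathbf k'$ is a nonempty proper subset of $A$, because those phases are independent and uniform. Expanding the product of cosines gives
$$Q_{j,\mathbf k}=c_p\,\mathbb E_\theta\cos\Big(\sum_{l\in A}\phi_l(\mathbf x_{jl})\Big),\qquad c_p=2^{1-|A|}\prod_{l\in A}R_{jl}^{-1/2}.$$

Absorb the signs of the coefficients into the phases. Let the dither select a coordinate and one of its waves with probability $c/(Bc_p)$ times the coefficient. With the remaining probability, all outputs are uniform. Then $Q_p=(c/B)\,\mathbb E_\theta F_p(\mathbf x_p)$ for every $p$. Estimate (3) by sample means and apply Chebyshev's inequality. ∎

*Lemma 2.* Part (i) follows from the full rank of the Jacobian, injectivity and compactness.

For (ii), number the views so that $\rho_1\le\rho_2\le\cdots$, and put $b_p=r(\{1,\dots,p\})-r(\{1,\dots,p-1\})$. At each point of $\Theta_0$, successively select $b_p$ coordinates of $g_p$ so that all $D$ selected gradients are independent. The selected coordinates form a bi-Lipschitz chart near that point. Finitely many charts serve all points and all orderings. A volume comparison in each chart bounds the required number by $C\prod_p(\rho_p/\epsilon)^{b_p}$.

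By (4),
$$\sum_{p\ge i}b_p=D-r(\{1,\dots,i-1\})\le\frac1s\sum_{p\ge i}\lambda_p .$$
The numbers $\log(\rho_p/\epsilon)$ are nonnegative and nondecreasing. Summation by parts therefore permits replacing $b_p$ by $\lambda_p/s$. ∎

*Lemma 3.* Let $\Sigma_p$ be the covariance of the unscaled noise in view $p$. Then
$$\mathbb E_\theta\cos(\omega^T\mathbf x_p+\varphi)=e^{-\sigma^2\omega^T\Sigma_p\omega/2}\cos(\omega^Tg_p(\theta)+\varphi).$$
For $W\le1/\sigma$ the prefactor is bounded below. Divide each coefficient by it and apply Lemma 1. The FC obtains $\hat F$ with $\|\hat F-F(\theta)\|\le t:=Cn^{-1/2}$, with probability at least $1-\alpha/2$. It outputs any $\hat\theta\in G_W$ with $\|F(\hat\theta)-\hat F\|\le t$, if one exists.

Put $t'=3t/c$, with $c$ from (5). If $t'>1$, then $n$ is bounded and the claim is trivial. Otherwise take $W=\min\{1/\sigma,(t')^{1-s}\}$, so that $c\Delta\ge3t$. On the event above, $\|F(\hat\theta)-F(\theta)\|\le2t$. Thus (5) gives
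$$\|\hat\theta-\theta\|\le t'/W=\max\{\sigma t',(t')^s\}.\qquad∎$$

## Appendix C: Proof of Theorem 2

### A. Lower Bound

Let $\mathbf h$ be $3\epsilon$ times a coordinate vector. The unquantized data laws at $\theta$ and $\theta+\mathbf h$ have total variation distance at most $C\epsilon\sqrt n/\sigma$, and the two success events are disjoint. Integration gives
$$2\int\zeta\le1+6\epsilon+C\epsilon\sqrt n/\sigma.$$
Hence $\bar\varepsilon\ge c\sigma/\sqrt n$, even without quantization. Theorem 1 supplies the other term of (6). Without quantization, sample means and Lemma 2(i) attain the order $\sigma/\sqrt n$.

For the upper bound, Lemma 3 shows that it suffices to separate sets of volume at least $1-\alpha/2$.

### B. Upper Bound for $s>1$

Draw every coordinate of every $F_p$ independently as
$$f(\mathbf y)=\operatorname{Re}\big(\xi_1e^{\mathrm i\omega_1^T\mathbf y}+\xi_2e^{\mathrm i\omega_2^T\mathbf y}\big).$$
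The $\xi_i$ are uniform on the complex unit disc, the entries of the $\omega_i$ are uniform on $[-W,W]$, and all are independent.

Fix $\mathbf y\ne\mathbf y'$. Put $t=\min\{1,W\|\mathbf y-\mathbf y'\|\}$ and $Z_i=|e^{\mathrm i\omega_i^T(\mathbf y-\mathbf y')}-1|$. Given all but one suitably chosen entry of $\omega_i$, the phase is uniform on an interval of length at least $ct$. Therefore

$$\Pr(Z_i\le\tau)\le C\tau/t.\tag{10}$$

By independence, $\Pr(\max_iZ_i\le\tau)\le(C\tau/t)^2$, and so $\mathbb E[1/\max_iZ_i]\le C/t$. Given the frequencies, $f(\mathbf y)-f(\mathbf y')$ has density at most $C/\max_iZ_i$. It follows that

$$\Pr\big(\|F_p(\mathbf y)-F_p(\mathbf y')\|\le\tau\big)\le(C\tau/t)^{\lambda_p}.\tag{11}$$

Choose compact sets $\Theta_1\subset\operatorname{int}\Theta_0$ and $\Theta_0\subset\Theta^\circ$, with $\operatorname{vol}\Theta_1\ge1-\eta$. Let $M$ be large and $c_0\in(0,1)$ small, and put $\tau=c_0\Delta$ and $\epsilon=\tau/W$. Call $\theta\in\Theta_1$ *bad* if some $\theta'\in\Theta_0$ satisfies
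$$\|\theta'-\theta\|\ge M\epsilon\quad\text{and}\quad\|F(\theta')-F(\theta)\|\le\tau.$$

Fix $\theta$. Classify the points $\theta'$ by the least integers $i_p\ge0$ with $\|g_p(\theta')-g_p(\theta)\|\le2^{i_p}\epsilon$. Always $2^{i_p}\le CW/\tau$. If $\|\theta'-\theta\|\ge M\epsilon$, then Lemma 2(i) gives $\max_p2^{i_p}\ge cM$.

By Lemma 2(ii), each class contains an $\epsilon$-net of at most $C\prod_p2^{i_p\lambda_p/s}$ points. Since $F$ is $CW$-Lipschitz, a witness to badness yields a net point whose image is within $C\tau$ of $F(\theta)$. By (11), a given net point has this property with probability at most $C\prod_p(\tau+2^{-i_p})^{\lambda_p}$. Hence
$$\Pr(\theta\text{ is bad})\le C\sum_{(i_p):\ \max_p2^{i_p}\ge cM}\ \prod_p\big(2^{-\beta i_p}+\tau2^{i_p/s}\big)^{\lambda_p},\qquad\beta=1-\frac1s>0.$$
Over the permitted range of $i$,
$$\sum_i\tau2^{i/s}\le C\tau^\beta W^{1/s}=Cc_0^\beta.$$
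Each factor thus has a bounded sum, and its sum over $2^i\ge cM$ is at most $C(M^{-\beta}+c_0^\beta)$. Consequently,

$$\Pr(\theta\text{ is bad})\le C(M^{-\beta}+c_0^\beta).\tag{12}$$

Choose $M$ and then $c_0$ so that this is at most $\eta$. By Fubini's theorem, for some code the set $G$ of points of $\Theta_1$ that are not bad has volume at least $1-2\eta$. This proves (5) for pairs at distance at least $M\epsilon$.

It remains to treat closer pairs. Since $M\epsilon\le Mc_0$, decreasing $c_0$ places the ball of radius $M\epsilon$ about any $\theta\in G$ inside $\Theta_0$. Let $\varpi$ be a modulus of continuity of the Jacobian of $g$. On that ball, the Jacobian of $F$ differs from its value at the center by at most
$$CW^2M\epsilon+CW\varpi(M\epsilon)\le CW\big(Mc_0+\varpi(Mc_0)\big)\le\frac W{4M},$$
provided $c_0$ is small enough.

For $\|\mathbf h\|=M\epsilon$ we have $\|F(\theta+\mathbf h)-F(\theta)\|>\tau=W\|\mathbf h\|/M$. The Jacobian at $\theta$ therefore has least singular value at least $3W/(4M)$. So $\|F(\theta+\mathbf h)-F(\theta)\|\ge W\|\mathbf h\|/(2M)$ throughout the ball, and (5) follows.

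### C. Upper Bound for $s=1$

Rado's theorem [19] gives the largest size of an independent set containing at most $\lambda_p$ vectors from the $p$th of several finite families. That size is $\min_S[r(S)+\sum_{p\notin S}\lambda_p]$, where $r(S)$ is the rank of the families in $S$ together. For the rows of the Jacobians of the $g_p$ at a point of $\Theta^\circ$, this minimum is $D$.

Thus, at each such point, $V=(B_pg_p)_p$ has rank $D$ for some matrices $B_p$ with $\lambda_p$ rows, and hence for almost all such matrices. By Fubini's theorem, one choice gives rank $D$ at almost every $\theta$. Take a compact $\Theta_0\subset\Theta^\circ$ of volume at least $1-\eta$ on which this holds.

Let $g$ take values in $\mathbb R^d$, and lay a cubic grid of side $\epsilon$ there. Call $\theta$ *$\eta$-guarded* if $g(\theta)$ is at least $\eta\epsilon$ from every grid hyperplane. By averaging over shifts, the grid can be placed so that the unguarded points have volume at most $2d\eta$.

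Let $G$ be the guarded part of $\Theta_0$, and fix $\epsilon$ small. By Lemma 2(i) and compactness, $\|V(\theta)-V(\theta')\|\ge c\|\theta-\theta'\|$ for points of $G$ whose images share a cell. On the guarded part of each cell in the range of $g_p$, put $F_p(\mathbf y)=B_p\mathbf y$ plus a constant label. Use widely separated labels for distinct cells. Then $\|F(\theta)-F(\theta')\|\ge c\|\theta-\theta'\|$ on $G$.

Extend each $F_p$ to a smooth function with a large period, and approximate it in $C^1$ by a trigonometric polynomial. The inequality persists with $c/2$, which is (5) for $W=1$. ∎

## Appendix D: Proof of Theorem 3

Use $S,k,m,\chi$ and $\zeta$ from Appendix A. Now $k<m$. For fixed $\mathbf y$, the data law is determined by the continuous map $Q(\mathbf z)=(Q_p)_{p\notin S}\in\mathbb R^k$. By the Borsuk–Ulam theorem, $Q$ takes equal values at two antipodal points of a fixed sphere in $Z$. Hence $\varepsilon^*\asymp1$.

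### A. Lower Bound

We use two published facts about a nonzero real polynomial $f$ of degree at most $M$.

- In one variable, $\{|f'|\ge\Lambda|f|\}$ has length at most $CM/\Lambda$ [20, Sec. 5.6].
- In $m$ variables, if $M\delta\le1$, the $\delta$-neighborhood of $\{f=0\}$ meets the unit cube in volume at most $C_mM\delta$ [21].

**Lemma 4.** Let $\Pi:\mathbb R^m\to\mathbb R^k$ be polynomial of degree at most $M$, where $M\ge1$ and $k<m$, and let $0<\eta<1/2$. There are a set $E\subset[0,1]^m$ of volume at least $1-(2m+2)\eta$ and a volume-preserving injection $T:E\to[0,1]^m$ such that $\Pi\circ T=\Pi$ and $\|T\mathbf z-\mathbf z\|\ge c/M$. The constant $c$ depends only on $m$ and $\eta$.

*Proof:* Take a maximal set of components of $\Pi$ with generically independent gradients. Add coordinate functions until there are $m-1$ such gradients, and let $v$ be their generalized cross product. This is a nonzero polynomial vector field of degree at most $mM$. It is orthogonal to the gradient of every component of $\Pi$. It is divergence-free because a wedge product of exact forms is closed.

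Apply the first fact along coordinate lines to each nonzero component of $v$. For $\Lambda=C_1M$ with $C_1$ large, the set
$$\mathcal G=\{\|\nabla v\|_F^2<\Lambda^2\|v\|^2\}$$
misses at most volume $\eta$ of the unit cube.

Partition that cube into cubes of side $\delta\in[c_1/(2M),c_1/M]$. For small $c_1$, the second fact shows that the cubes meeting the zero set of $\Lambda^2\|v\|^2-\|\nabla v\|_F^2$ have total volume at most $\eta$. The cubes contained in $\mathcal G$ therefore have total volume at least $1-2\eta$. Also arrange that $\sqrt m\,\Lambda\delta\le1/2$.

Rescale such a cube to unit side and normalize $v$ to have maximum norm 1 on it. Then $\|v\|\ge1/2$ and $\|\nabla v\|\le1/2$ there. The flow of $v$ for time $\eta$ is defined at all points farther than $\eta$ from the boundary. It preserves volume and $\Pi$, and moves each point by at least $\eta/2-\eta^2/4\ge\eta/4$. Combining these flows gives $T$. ∎

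Partition $Z$ into equal cubes of side $\rho\in[c_2\sigma\sqrt{\log n}/2,\ c_2\sigma\sqrt{\log n}]$, with $c_2$ small. The hypothesis on $\sigma$ gives $\rho\le c_2$.

The expectation of a bounded function of a Gaussian vector is entire in the mean $\boldsymbol\mu$, with modulus at most $C\exp(C\|\operatorname{Im}\boldsymbol\mu\|^2/\sigma^2)$. Since $g\circ\chi$ is analytic, $Q$ extends to the complex ball of radius $2\sqrt m\rho$ about the center of each cube, where it is bounded by $Cn^C$. By Cauchy's estimates, its Taylor polynomial of degree $M$ has error at most $Cn^C2^{-M}$ on that cube.

Take $M=\lceil C_2\log n\rceil$ with $C_2$ large, and apply Lemma 4 to this polynomial after rescaling. The data laws at $\mathbf z$ and $T\mathbf z$ then have total variation distance at most $Cn\|Q(\mathbf z)-Q(T\mathbf z)\|\le\eta$. The two parameter values are at least $c\rho/M\ge c'\sigma/\sqrt{\log n}$ apart.

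If $2\epsilon$ is smaller than this distance, their success probabilities sum to at most $1+\eta$. Since $T$ preserves volume, the average of $\zeta$ over the cube is at most $\frac12+(2m+3)\eta$. For small $\eta$, (9) now gives $\int\zeta<1-\alpha$. Together with Theorem 1, this proves $\bar\varepsilon\ge c\,\varepsilon_0$.

### B. Upper Bound with One Grid

Fix a compact $\Theta_0\subset\Theta^\circ$ of volume at least $1-\eta$, and a grid of side $\epsilon\le1$ as in Appendix C. Define a random hash $H_p$ with $\lambda_p$ independent coordinates of the form
$$\operatorname{Re}(\xi_1e^{\mathrm i\Phi_1}+\xi_2e^{\mathrm i\Phi_2}),\qquad\Phi_i=\sum_{l\in A}\phi_{il}(\text{cell of }\mathbf x_{jl}).$$
All values of the $\phi_{il}$ are independent uniform phases, and the $\xi_i$ are as in Appendix C. For distinct cells the phase differences are uniform, so (11) holds for $H_p$ with $t=1$. Write $H(\theta)=(H_p(g_p(\theta)))_p$.

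Fix $\theta\in\Theta_0$ and $\rho\ge\epsilon$. Consider the $\theta'\in\Theta_0$ for which $g(\theta')$ is within $\rho$ of $g(\theta)$ but lies in a different cell. We claim that

$$\Pr\big(\|H(\theta')-H(\theta)\|\le\tau\text{ for some such }\theta'\big)\le C\tau(\rho/\epsilon)^{1/s}.\tag{13}$$

Let $U\ne\emptyset$ be the set of views in which the cells differ, and put $\lambda_U=\sum_{p\in U}\lambda_p$. The image of an $\epsilon$-ball meets a bounded number of cells. So Lemma 2(ii) leaves at most $C(\rho/\epsilon)^{\lambda_U/s}$ cells with a given $U$. Each collides with probability at most $(C\tau)^{\lambda_U}$. Summing over $U$ proves (13), which is trivial when $\tau(\rho/\epsilon)^{1/s}>1$.

Take $\epsilon=C_3(\sigma\sqrt{\log n}+n^{-s/2})$ with $C_3$ large. If this exceeds 1, the desired bound is trivial. At an $\eta$-guarded point, noise changes a sensor's cell with probability at most $C/n$. Lemma 1 then estimates $H(\theta)$ to within $Cn^{-1/2}$. The FC outputs any point of $\Theta_0$ consistent with this estimate.

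Apply (13) with $\rho=C$ and $\tau=Cn^{-1/2}$. For some hash, the parameters that can be confused with a different cell have volume at most $CC_3^{-1/s}\le\eta$. Lemma 2(i) gives $\bar\varepsilon\le C\epsilon$. This proves $\bar\varepsilon\le C\varepsilon_0\log n$, and also the sharp bound for $\sigma\le n^{-s/2}(\log n)^{-1/2}$.

### C. Upper Bound with Several Grids

Let $\sigma\ge n^{-s/2+\nu}$. We may assume that $\nu<s/2$ and that $n$ is large. Choose $\kappa>1/s$ with $\kappa(s/2-\nu)<1/2$. Put
$$W=\gamma\sqrt{\log n}/\sigma,\qquad\epsilon=C_4/W,\qquad\epsilon_i=b^{\,i^2}\epsilon,$$
with constants $\gamma\le1$, $b\ge2$ and $C_4\ge1$ to be chosen. Then $\epsilon^\kappa\ge n^{-1/2+\nu_1}$ for large $n$, where $\nu_1>0$ does not depend on these three constants.

Assume $\epsilon<1$, since the claim is otherwise trivial. Let $I$ be the last index with $\epsilon_I<1$. Take hashes $H^{(i)}$ on grids of side $\epsilon_i$, and set
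$$F=\sum_{i=0}^I\epsilon_{i+1}^\kappa H^{(i)}.$$
Place the grids so that, outside volume $4d\eta$, the parameter is $\eta2^{-i}$-guarded at every level $i$.

*Separation.* Suppose that $\theta,\theta'\in\Theta_0$ satisfy $\|F(\theta')-F(\theta)\|\le\epsilon^\kappa$, and that $i$ is the coarsest level at which their cells differ. Then $\|g(\theta')-g(\theta)\|\le C\epsilon_{i+1}$. Coarser levels cancel, and finer levels contribute at most $C\epsilon_i^\kappa$. Hence
$$\|H^{(i)}(\theta')-H^{(i)}(\theta)\|\le C(\epsilon_i/\epsilon_{i+1})^\kappa.$$
By (13), for fixed $\theta$ the probability that such a $\theta'$ exists is at most $C\sum_ib^{-(2i+1)(\kappa-1/s)}$. Choose $b$ so that this is at most $\eta$. For some hashes, outside a further volume $\eta$, knowing $F(\theta)$ to within $\epsilon^\kappa/2$ then determines $\theta\in\Theta_0$ to within $C\epsilon$.

*Smoothing.* For each view, take a real even Schwartz function $\psi$ of integral 1 whose Fourier transform is supported in the unit ball. Let $\psi_W$ have transform $\hat\psi(\omega/W)$. Each hash is bounded and is constant within its guard distance of a guarded point. For any fixed $q>\kappa$, at points guarded at every level,
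$$\|F_p*\psi_W-F_p\|\le C\sum_i\epsilon_{i+1}^\kappa(W\eta2^{-i}\epsilon_i)^{-q}\le C\epsilon^\kappa(C_4\eta)^{-q}\sum_{i\ge0}2^{qi}b^{\kappa(i+1)^2-qi^2}.$$
The series converges. Choose $C_4$ so that the total error over all views is at most $\epsilon^\kappa/4$.

*Removing the noise.* Let $h_p$ have Fourier transform $\hat\psi(\omega/W)e^{\sigma^2\omega^T\Sigma_p\omega/2}$. Then
$$\mathbb E_\theta(F_p*h_p)(\mathbf x_p)=(F_p*\psi_W)(g_p(\theta)).$$
Rescaling $\omega$ by $W$ and bounding finitely many derivatives of the transform gives $\|h_p\|_{L^1}\le Ce^{C\sigma^2W^2}=Cn^{C\gamma^2}$. Also $I=O(\sqrt{\log n})$, so $\sum_i\epsilon_{i+1}^\kappa\le Cb^{\kappa(2I+1)}=n^{o(1)}$.

Translates of waves are waves. Thus Lemma 1 applies to $F_p*h_p$ with $B=n^{C\gamma^2+o(1)}$. If $C\gamma^2<\nu_1/2$, its error is at most $\epsilon^\kappa/4$ for large $n$. The FC therefore knows $F(\theta)$ to within $\epsilon^\kappa/2$, which gives $\bar\varepsilon\le C\epsilon\le C\sigma/\sqrt{\log n}$. ∎

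## Appendix E: Proofs of Theorems 4 and 5

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|_{\mathbb T}$ denote distance to the integer lattice. We use the classical embedding of a thickened torus by repeated rotation. Define $\Psi_m:\mathbb T^m\times[-1,1]\to\mathbb R^{m+1}$ by $\Psi_0(t)=t$ and
$$\Psi_m(\phi_1,\dots,\phi_m,t)=\Big(\tfrac{2+t}3\sin2\pi\phi_m,\ \ \Psi_{m-1}\big(\phi_1,\dots,\phi_{m-1},\tfrac{2+t}3\cos2\pi\phi_m\big)\Big).$$
Polar coordinates are bi-Lipschitz on an annulus, so $\Psi_m$ is bi-Lipschitz by induction. Its coordinates are affine in $t$ and trigonometric polynomials in the phases.

If $g$ is linear and $s=1$, the map $V$ of Appendix C is linear and injective. Approximating each $B_p\mathbf y$ in $C^1$ by a trigonometric polynomial gives a code that separates all of $\Theta$. Lemma 3 then settles the upper bounds in this case.

*Theorem 4.* Here $s=\lambda/D$. Theorems 2 and 3 give the lower bounds and the case $D>\lambda$. It remains to separate all of $\Theta$ when $k=\lambda-D\ge1$.

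Put $b=\lceil W\rceil+1$ and $\beta=b^{D/k}$. For $1\le i<k$ and $1\le j\le D$, let $\Omega_{ij}$ be the fractional part of $b^{j-1}\beta^{-i}$, and let $a_j=b^{j-D}/2$. Define
$$F(\theta)=\Psi_{\lambda-1}\big(W\theta,\ W\Omega\theta,\ \sin\mathbf a^T\theta\big),$$
and divide its $\lambda$ coordinates among the types. This is a code of bandwidth $W$. Since $0\le\mathbf a^T\theta\le1$, for $\mathbf h=\theta-\theta'$ we have
$$\|F(\theta)-F(\theta')\|\ge c\,\mathcal D,\qquad\mathcal D=\|W\mathbf h\|_{\mathbb T}+\|W\Omega\mathbf h\|_{\mathbb T}+|\mathbf a^T\mathbf h|.$$

Let $\mathbf m$ be an integer vector nearest to $W\mathbf h$. If $\mathbf m=\mathbf 0$, then $\mathcal D\ge W\|\mathbf h\|$. Otherwise $z=\sum_jm_jb^{j-1}$ is a nonzero integer, because every $|m_j|<b$. Note that
$$\|W\mathbf h-\mathbf m\|\le\mathcal D,\qquad(\Omega\mathbf m)_i\equiv z\beta^{-i}\pmod 1,\qquad|\mathbf a^T\mathbf m|/W\ge|z|\beta^{-k}/2.$$
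Since $\Omega$ and $\mathbf a$ are bounded,
$$C\mathcal D\ge\max\big\{\|z\beta^{-1}\|_{\mathbb T},\dots,\|z\beta^{-(k-1)}\|_{\mathbb T},\ |z|\beta^{-k}\big\}.$$

Suppose this maximum were less than $1/(2\beta)$. Its last entry gives $|z|<\beta^{k-1}/2$. Whenever $|z|<\beta^i/2$ with $1\le i<k$, the $i$th entry equals $|z|\beta^{-i}$, so $|z|<\beta^{i-1}/2$. Descending in $i$ gives $|z|<1/2$, a contradiction. Hence $\mathcal D\ge cW^{-D/k}=c\Delta$, and Lemma 3 applies with $G_W=\Theta$. ∎

*Theorem 5(i).* Let $s>1$. With the extra level, view $p$ carries $\lambda_p+1$ coordinates. Put $F_p(\mathbf y)=\Psi_{\lambda_p}(\Omega_p\mathbf y,0)$, where $\Omega_p$ has independent entries uniform on $[-W,W]$. Applying (10) to each phase gives (11).

Run the argument of Appendix C for $s>1$ at the single point $\mathbf 0$, with $\Theta_0=[-1,1]^D$. Lemma 2 is valid on this set by linearity. We obtain a code with
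$$\|F(\mathbf h)-F(\mathbf 0)\|\ge c\min\{W\|\mathbf h\|,\Delta\}\quad\text{on }[-1,1]^D.$$
The phases are linear in $\theta$ and each $\Psi_{\lambda_p}$ is bi-Lipschitz. Therefore $\|F(\theta)-F(\theta')\|\asymp\|F(\theta-\theta')-F(\mathbf 0)\|$, and (5) holds on all of $\Theta$. The proof of Lemma 3 gives the result. ∎

*Theorem 5(ii).* We have $s=\min_{0\le i<D}(J-i)/(D-i)=J/D$. Using only $D$ types reduces the upper bound to the linear case $s=1$.

For the lower bound, choose a unit vector $\mathbf v$ orthogonal to $\mathbf a_{D+1},\dots,\mathbf a_J$. Choose intervals $U_1,\dots,U_D$ of length $c$ whose product lies in the image of $[1/4,3/4]^D$ under $\theta\mapsto(\mathbf a_j^T\theta)_{j\le D}$. For any design, define the continuous functions
$$f_j(y)=\arcsin\sqrt{\Pr(u_{j1}=1\mid\mathbf a_j^T\theta=y)}\in[0,\pi/2].$$

Put $h=\gamma n^{-1/2}$ and $h_j=h\,\mathbf a_j^T\mathbf v$, with $\gamma\le1/4$. If $h_j\ne0$, then $U_j$ contains a progression of at least $c/|h_j|$ points with step $h_j$. The increments $f_j(y+h_j)-f_j(y)$ telescope along it, so their average has magnitude at most $Ch$. By the intermediate value theorem, that average is attained at some $y_j\in U_j$. If $h_j=0$, any $y_j\in U_j$ will do.

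Choose $\theta$ with $\mathbf a_j^T\theta=y_j$ for all $j\le D$. The remaining types have identical laws at $\theta$ and $\theta+h\mathbf v$. The two data laws therefore have Hellinger distance at most $Ch\sqrt n=C\gamma$. For small $\gamma$, this forces $\varepsilon^*\ge h/2$. ∎

## Appendix F: Proof of Theorem 6

Put $\sigma=K^{-1/2}$. Theorem 1 applies unchanged. So does the lower bound of Appendix C, because the root densities are Lipschitz in $L^2$. For the upper bound, we reproduce the codes with an exponentially small error. Fix a type, and a closed cube $\mathcal Y$ in the domain of its family whose interior contains $g_{j1}(\Theta)$.

*A bounded statistic.* At each $\mathbf y$ and in each direction, nonsingularity of the FIM provides an event whose probability has nonzero derivative. By compactness, finitely many events give an immersion on a closed cube slightly larger than $\mathcal Y$, and hence separate all sufficiently close pairs. By identifiability and compactness, finitely many more events separate the remaining pairs.

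The probabilities of these events form a $C^1$ embedding. It has a $C^1$ left inverse on $\mathcal Y$, extended to the ambient space by a partition of unity. Approximate this inverse in $C^1$ by a polynomial of some degree $K_1$. Each monomial in the event probabilities is the mean of a product of indicators of distinct samples.

Thus a bounded statistic $\mathbf t$ of $K_1$ samples has a $C^1$ mean $\mu(\mathbf y)$ whose Jacobian is within $1/2$ of the identity on $\mathcal Y$. Replacing $g_{j1}$ by $\mu\circ g_{j1}$ preserves Assumption 1 and $s$. Build the codes of Appendix C for these maps.

*Sinusoids.* Form $K'=\lfloor K/K_1\rfloor$ independent copies $\mathbf t_i$. Let the dither contain a Poisson variable $P$ of mean $b=K'/8$, and define
$$h_\omega=\mathbf 1\{P\le K'\}\prod_{i=1}^{P}\big(1+\mathrm i\,\omega^T\mathbf t_i/b\big).$$
For $\|\omega\|\le C\sqrt K$, we have $|h_\omega|\le\exp(CK'\|\omega\|^2/b^2)\le C$, and
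$$\mathbb E\,h_\omega=e^{\mathrm i\omega^T\mu}-e^{-b}\sum_{i>K'}\frac{(b+\mathrm i\,\omega^T\mu)^i}{i!}.$$
For large $K$ and $\mu$ in any fixed ball, $|b+\mathrm i\,\omega^T\mu|\le K'/4$. The gradient of the remainder with respect to $\mu$ is then at most $\|\omega\|\sum_{i\ge K'}(e/4)^i\le Ce^{-cK}$.

Consequently, every code of bandwidth $W\le\sqrt K$ is the mean of a bounded statistic $\tilde F$, up to a function of $\theta$ with Lipschitz constant $Ce^{-cK}$. The right side of (5) is at least $cK^{-C}\|\theta-\theta'\|$. For $K\ge K_0$, the exact mean of $\tilde F$ therefore satisfies (5) with $c/2$.

An $R$-level quantizer conveys this mean by outputting $u$ with probability $R^{-1}[1+c\sum_{k=1}^{R-1}\tilde F_ke_k(u)]$. The decoding argument of Lemma 3 now gives the bound on $\bar\varepsilon$.

If all types share one family and $g_{j1}(\theta)=\theta$, use the same $\mu$ for all of them. Rescale $\mu(\Theta)$ into the unit cube and apply the code of Theorem 4 to it. This code separates all of $\Theta$, which gives the bound on $\varepsilon^*$. ∎
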